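\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\KL}{\mathsf{L}}
\newcommand{\KR}{\mathsf{R}}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{In-place Reduce-scatter and Allgather with Contiguous Messages:\\
  Exact Round Counts and the Need for Copying}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Tr\"aff's circulant graph algorithms solve the allgather problem,
  and the reduce-scatter problem for commutative operators, on $p$
  one-ported processors in $q=\ceil{\log_2 p}$ rounds with optimal
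  volume. Their messages wrap around the end of the vector, and up to
  half of the vector is copied locally to make them contiguous. We
  determine, for every $p$, how many rounds a fully connected system
  needs when each message must be one non-wrapping range of the vector
  itself. With $2^\nu$ the largest power of two dividing $p$, such
  \emph{in-place} algorithms can finish in $q$ rounds if and only if
  $p=2^q$ or $p\leq(1-2^{-\nu-2})2^q$, and otherwise in $q+1$ rounds.
  Our algorithms attaining this have optimal total volume, but do not
  spread it evenly. A second in-place algorithm takes
  $\log_2 p+2\log_2\log_2 p+O(1)$ rounds and has a bandwidth term
  within a factor $1+O((\log p)^2/p)$ of optimal. Finally, for
  $p=2^q-1$, any $q$-round allgather with contiguous messages that
  delivers each block only once to each processor must copy at least
  $(p-3)/2$ blocks at some processor. The circulant graph algorithm is
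  within two blocks of this bound.
\end{abstract}

\section{Introduction}

The \emph{reduce-scatter} and \emph{allgather} operations are basic
collectives of MPI~\cite{MPI} and are the two halves of the usual
allreduce algorithms for long vectors. Each of $p$ processors
$v, 0\leq v<p$, has a vector $V_v$ of $p$ equally sized blocks. In the
reduce-scatter problem, processor $v$ has to obtain
\begin{eqnarray*}
  W[v] & = & \bigoplus_{u=0}^{p-1}V_u[v]
\end{eqnarray*}
for an associative operator $\oplus$, which we assume throughout to be
commutative. In the allgather problem, processor $v$ starts with block
$v$, and every processor has to obtain all blocks in rank order. The
processors are fully connected, and in a communication round each can
send one message and receive one message. Schedules depend on $p$
only, and messages consist of blocks or of partial sums of blocks.

Both problems require $q=\ceil{\log_2 p}$ rounds and $p-1$ transferred
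blocks per processor. Both bounds are met by the allgather algorithm
of Bruck et al.~\cite{Bruck97} and by the reduce-scatter and allgather
algorithms of Tr\"aff~\cite{Traff24}. One cost remains. A message of
these algorithms is a \emph{cyclic} range of blocks, which may run
over the end of the vector and continue at its beginning. The vector
is therefore rotated by a local copy. With the roughly halving skips
of~\cite{Traff24}, half of this copying can be
saved~\cite{THVF23}. We ask whether the other half can be saved as
well, and at what price.

Earlier ways around the copy all cost something. Derived datatypes
give algorithms without explicit copying~\cite{TRH14,Traff26}, but
leave the non-contiguous data to the MPI library. The allreduce
algorithm of Kolmakov and Zhang~\cite{KZ20} needs no rotation, but
with a cyclic group its messages still wrap. A wrapped range can be
sent as two messages, which may double the number of start-ups. Ring
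algorithms~\cite{PY09} use plain ranges and have optimal volume, as do
mixed-radix algorithms~\cite{Peterka09}, but both take $p-1$ rounds
when $p$ is prime.

The butterfly algorithms (recursive halving and doubling) need no
copying and are optimal when $p$ is a power of two. For other $p$,
surplus processors can be folded onto a butterfly, which gives $q+1$
rounds and about twice the optimal bandwidth term~\cite{TRG05}. The
3-2 elimination of Rabenseifner and Tr\"aff~\cite{RT04}, see
also~\cite{Traff05}, lowers this factor to $3/2$ for allreduce with
odd $p$. We know of no lower bound that takes contiguity into account.

We call an algorithm \emph{in-place} if each message is a single,
non-wrapping range of the vector, and blocks never change their
position. We prove three results.
\begin{itemize}
\item The least number of rounds of an in-place algorithm is $q$ if
  $p=2^q$ or $p\leq(1-2^{-\nu-2})2^q$, where $2^\nu$ is the largest
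  power of two dividing $p$, and it is $q+1$ otherwise
  (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The answer thus
  depends on both the leading and the trailing bits of $p$. It is
  attained with optimal total volume, although not with an optimal
  bandwidth term.
\item For every $p$, the constant factor in the bandwidth term can be
  removed with $O(\log\log p)$ additional rounds: an in-place
  algorithm comes within $O(\log^2 p)$ blocks of the optimal $p-1$
  (Theorem~\ref{thm:volume} and Corollary~\ref{cor:time}).
\item For odd $p>\frac34 2^q$, a $q$-round algorithm with contiguous
  messages and optimal total volume must copy a number of blocks
  proportional to $p-\frac34 2^q$ (Theorem~\ref{thm:copy}). For
  allgather with $p=2^q-1$, the saving of one half
  in~\cite{THVF23,Traff24} is the best possible up to two blocks.
\end{itemize}

\section{The Algorithms and a Lower Bound}

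An \emph{interval} $[a,b)$, $0\leq a\leq b\leq p$, consists of the
blocks $a,\ldots,b-1$. In an \emph{in-place allgather}, a message is
an interval of blocks that the sender holds at the start of the round.
The receiver stores them at the same positions.

In an \emph{in-place reduce-scatter}, all positions of all vectors are
initially \emph{live}. A message is an interval of live positions,
which then die at the sender. After the sends of the round have taken
effect, each received block is added to the same position if that is
live, and is otherwise stored there, making the position live. In the
end, only position $v$ may be live at processor $v$. The sum of the
live entries at a position never changes, so this position then
contains $W[v]$.

An allgather is \emph{non-redundant} if each processor receives the
$p-1$ blocks of the other processors once each and nothing else. A
reduce-scatter is non-redundant if each processor sends one partial
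result for each of these $p-1$ blocks and nothing else. This is the
same as having the optimal total volume $p(p-1)$.

The \emph{round volume} $\Lambda$ of an algorithm is the sum over the
rounds of the number of blocks in the longest message of the round.
In the linear-affine cost model of~\cite{Traff24}, a reduce-scatter
with $R$ rounds on vectors of $m$ elements takes time at most
$\alpha R+(\beta+\gamma)\Lambda m/p$. Always $\Lambda\geq p-1$, with
equality for the circulant graph algorithms.

The familiar duality between the two operations respects intervals.

\begin{lemma}
  \label{lem:reverse}
  Reversing the order of the rounds and the direction of all messages
  turns an in-place reduce-scatter into an in-place allgather. It
  turns a non-redundant, in-place allgather into a non-redundant,
  in-place reduce-scatter.
\end{lemma}

\begin{proof}
  In a reduce-scatter round, a received interval is live afterwards,
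  and a position that was live before is either sent or still live.
  By induction over the reversed rounds, each processor holds at least
  the blocks that are live at the corresponding time. Hence all
  reversed messages can be sent, and all blocks arrive.

  In a round of a non-redundant allgather, a processor holding the set
  $X$ sends a subset of $X$ and receives an interval $I$ disjoint from
  $X$. In the reversed round, its live set goes from $X\cup I$ to $X$.
\end{proof}

\subsection{An In-place Algorithm with the Fewest Rounds}

By Lemma~\ref{lem:reverse}, it suffices to construct a non-redundant
allgather. All algorithms in this subsection are in-place and
non-redundant. An algorithm for $n$ processors can equally be run on
$n$ consecutive intervals of any lengths, which we call \emph{pieces}.
The butterfly algorithm handles $n=2^k$ pieces in $k$ rounds.

We first describe the last two rounds. Cut the vector into three
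consecutive, non-empty intervals $A,B,C$. A \emph{team} consists of
three processors holding exactly $A$, $B$ and $C$, respectively, and
possibly a fourth. The fourth holds exactly $A$, exactly $B$, or
exactly a prefix or a suffix of $C$, which may be all of $C$. The use
of triples to absorb an odd count is in the spirit of the 3-2
elimination~\cite{RT04}.

\begin{lemma}
  \label{lem:team}
  All members of a team can obtain the whole vector in two rounds.
\end{lemma}

\begin{proof}
  Three members send their intervals to each other by two cyclic
  shifts. With four members, there are three cases for the first
  round. If the fourth holds part of $C$, it gets the rest of $C$,
  while the holders of $A$ and $B$ exchange. If it holds $A$, the
  holders of $B$ and $C$ exchange. If it holds $B$, one holder of $B$
  exchanges with the holder of $A$, and the other with the holder of
  $C$. In each case, two members now hold a prefix of the vector and
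  two hold a suffix, and these together cover the vector. They pair up
  and exchange what is missing.
\end{proof}

\begin{lemma}
  \label{lem:base}
  If $1\leq n\leq\frac34 2^k$, then $n$ processors can perform an
  allgather in $k$ rounds.
\end{lemma}

\begin{proof}
  For $k\leq 3$ we have $n\leq 6$. For $n=1,2,4$ use the butterfly,
  for $n=3$ one team, and for $n=6$ an exchange between neighbors
  followed by two teams. For $n=5$, compute modulo $5$. First, $v$
  receives block $v+1$ from processor $v+1$. Second, $v$ receives
  blocks $v+2$ and $v+3$ from processor $v+2$, except that processor
  $2$ receives only block $4$. Processors $0,\ldots,4$ now lack
  $\{4\},\{0\},\{0,1\},\{2\},\{3\}$, respectively, and in the third
  round $v$ gets what it lacks from processor $v+2$.

  Let $k\geq 4$ and $G=2^{k-4}$. By induction on $k$, we may assume
  $6G<n\leq 12G$.

  If $n\leq 9G$, cut the ranks into intervals $A,B,C$ of lengths
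  $\floor{n/3}$ or $\ceil{n/3}$. These are at most
  $3G=\frac34 2^{k-2}$, so each part can perform an allgather in $k-2$
  rounds. Form $\floor{n/3}\geq 2$ teams of three, and add the at most
  two remaining processors to different teams. Lemma~\ref{lem:team}
  completes the algorithm.

  Otherwise, $n=9G+x$ with $0<x\leq 3G$. Write $x=fG+y$ with
  $0\leq y<G$. Cut the ranks into $3G$ consecutive groups, and let
  $A,B,C$ consist of $G$ groups each. The first $fG$ groups have four
  members. So do the first $\ceil{y/2}$ and the last $\floor{y/2}$
  groups of $C$ (if $f=3$, then $y=0$). All other groups have three
  members. Each group performs an allgather in two rounds, and is
  from then on treated as a piece.

  The next $k-4=\log_2 G$ rounds take place inside $A$, $B$ and $C$.
  For $i=1,2,3$, the $i$th members of the $G$ groups run a butterfly.
  The fourth members do so too if all $G$ groups have one. If $y>0$,
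  the fourth members of the first $\ceil{y/2}$ groups of $C$ perform
  an allgather of their pieces, and so do those of the last
  $\floor{y/2}$ groups. This is possible by induction, because
  $\ceil{y/2}\leq G/2$.

  Each of $A,B,C$ is now held by $3G$ first, second or third members,
  and these form $3G$ teams. Each of the $x\leq 3G$ fourth members
  holds $A$, $B$, or a prefix or suffix of $C$. We add them to
  different teams and apply Lemma~\ref{lem:team}.
\end{proof}

For even $p$ we can go beyond the fraction $\frac34$. Write $p=wn$
with $w=2^\nu$ and $n$ odd. After $\nu$ butterfly rounds within groups
of $w$ consecutive ranks, there are $n$ pieces, each held by $w$
processors. Arrange the processors into $w$ \emph{layers}, each with
one holder of every piece. An uneven cut of the pieces would normally
leave the two sides with different numbers of processors.
Algorithm~\ref{alg:layers} repairs this by cutting half of the layers
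at the mirrored position.

\begin{algorithm}
  \caption{In-place allgather in $k$ rounds for $w$ layers on $n$
    consecutive pieces. Here $w$ is a power of two, and either $n=2^k$
    or $1\leq n\leq(1-\frac{1}{4w})2^k$.}
  \label{alg:layers}
  \begin{algorithmic}
    \Procedure{Layers}{$w,n,k$}
    \If{$n=2^k$} each layer runs a butterfly
    \ElsIf{$n\leq\frac34 2^k$} each layer runs the algorithm of
    Lemma~\ref{lem:base}
    \Else
    \State $a,b\gets n-2^{k-1},2^{k-1}$ \Comment The four calls are concurrent
    \State First $w/2$ layers: \Call{Layers}{$w/2,a,k-1$} on pieces $[0,a)$
    \State First $w/2$ layers: \Call{Layers}{$w/2,b,k-1$} on pieces $[a,n)$
    \State Other $w/2$ layers: \Call{Layers}{$w/2,b,k-1$} on pieces $[0,b)$
    \State Other $w/2$ layers: \Call{Layers}{$w/2,a,k-1$} on pieces $[b,n)$
    \State Pair each holder of $[0,a)$ with a holder of $[a,n)$
    \State Pair each holder of $[b,n)$ with a holder of $[0,b)$
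    \State Pair the remaining holders of $[0,b)$ with those of $[a,n)$
    \State In each pair, exchange the missing pieces
    \EndIf
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

\begin{theorem}
  \label{thm:upper}
  Let $q=\ceil{\log_2 p}$, let $2^\nu$ be the largest power of two
  dividing $p$, and define
  \[
  R(p)=\begin{cases}
  q & \text{if $p=2^q$ or $p\leq(1-2^{-\nu-2})2^q$,}\\
  q+1 & \text{otherwise.}
  \end{cases}
  \]
  The allgather problem, and the reduce-scatter problem for a
  commutative operator, have non-redundant, in-place algorithms with
  $R(p)$ rounds.
\end{theorem}

\begin{proof}
  We check Algorithm~\ref{alg:layers} by induction on $w$. In the last
  branch, $\frac34 2^k<n\leq(1-\frac1{4w})2^k$, so $w\geq 2$ and
  \[
  1\leq a\leq 2^{k-1}-\frac{2^k}{4w}
  =\Bigl(1-\frac{1}{4(w/2)}\Bigr)2^{k-1}\quad .
  \]
  The four calls therefore satisfy the precondition, and they use
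  disjoint sets of processors. They leave $wa/2$ holders of each of
  $[0,a)$ and $[b,n)$, and $wb/2$ holders of each of $[0,b)$ and
  $[a,n)$. Since $a<b$, the pairing exists. Each pair holds a prefix
  and a suffix that cover $[0,n)$, so each member lacks an interval
  that its partner holds.

  Now run the $\nu$ butterfly rounds, followed by
  \textsc{Layers}$(2^\nu,p/2^\nu,R(p)-\nu)$. If $R(p)=q$, the
  precondition is the condition in the theorem. Otherwise, it follows
  from $p\leq\frac34 2^{q+1}$. Lemma~\ref{lem:reverse} gives the
  reduce-scatter algorithm.
\end{proof}

\paragraph{Example:} For $p=14$, the first round creates two layers on
seven pieces. One layer is cut as $3+4$ and the other as $4+3$. Two
rounds later, the blocks $[0,6)$, $[6,14)$, $[0,8)$ and $[8,14)$ are
held by three, four, four and three processors. Seven processors hold
a prefix and seven a suffix, and the fourth round completes the
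allgather. We will see next that $p=7$ also needs four rounds.

\subsection{A Matching Lower Bound}

When $p$ is close to $2^q$, the last round must pair off holders of a
long prefix with holders of a long suffix. We show that the prefix
holders face the same situation one round earlier, with no useful help
from the others. Each repetition yields another factor of two in $p$.

\begin{theorem}
  \label{thm:lower}
  Every in-place allgather or reduce-scatter algorithm, redundant or
  not, has at least $R(p)$ rounds.
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:reverse}, we may consider allgather. After $t$
  rounds a processor holds at most $2^t$ blocks, so $q$ rounds are
  needed. Let $D=2^q-p$, and suppose that $q$ rounds suffice although
  $0<D<2^{q-\nu-2}$. We claim that for $t=q,q-1,\ldots,q-\nu-1$ there
  is a set $U_t$ of exactly $p/2^{q-t}$ processors such that, after
  $t$ rounds,
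  \begin{enumerate}
  \item every member of $U_t$ holds all of $[0,2^t-D)$, and
  \item every other processor holds at most $D$ blocks of $[0,2^t-D)$.
  \end{enumerate}
  For the last value of $t$, this makes $p/2^{\nu+1}$ an integer,
  which is a contradiction.

  Let $U_q$ contain all processors. Suppose $U_{t+1}$ is given, where
  $t\geq q-\nu-1$. Put $h=2^t$, so that $h>2D$, and put $P=[0,2h-D)$.
  Below, ``holds'' refers to the time after round $t$.

  For $v\in U_{t+1}$, let $J(v)$ be the intersection of $P$ with the
  interval that $v$ receives in round $t+1$. Then $v$ holds
  $P\setminus J(v)$, and its sender holds $J(v)$. Both hold at most
  $h$ blocks, so
  \[
  h-D\leq|J(v)|\leq h\quad .
  \]
  Since $h-D>D$, the second property puts the sender in $U_{t+1}$.
  Different processors have different senders. Taking the sender is
  therefore a permutation of $U_{t+1}$.

  Let $u\in U_{t+1}$ send to $v\in U_{t+1}$. Then $u$ holds both
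  $P\setminus J(u)$ and $J(v)$. If $J(v)\subseteq J(u)$, these sets
  are disjoint and contain at least $2(h-D)>h$ blocks, which is
  impossible. So $J(v)$ has a block to the left or to the right of
  $J(u)$. In the first case, $u$ holds everything from block $0$ to
  the end of $J(v)$, and hence holds $[0,h-D)$. In the second case,
  $u$ holds everything from the start of $J(v)$ to the end of $P$, and
  hence holds $[h,2h-D)$.

  Call a member of $U_{t+1}$ \emph{left} if it holds $[0,h-D)$ and
  \emph{right} if it holds $[h,2h-D)$. Every member is one of these,
  and none is both, since $2(h-D)>h$. Two members of the same kind
  together hold at most $2h-(h-D)=h+D<|P|$ blocks, so a member and its
  sender are of different kinds. The permutation thus exchanges the
  two kinds, and exactly half of the members are left. Let these form
  $U_t$.

  The first property holds by definition. A right member holds at most
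  $D$ blocks outside $[h,2h-D)$, and a processor outside $U_{t+1}$
  holds at most $D$ blocks of $P$. This gives the second property.
\end{proof}

\paragraph{Examples:} The values $p\leq 64$ that need the extra round
are
\[
7,\quad 13,15,\quad 25,27,29,30,31,\quad
49,51,53,55,57,58,59,61,62,63\quad .
\]
In general, they are the $p$ for which $2^q-p$ is an odd multiple of
some $2^\nu$ and is smaller than $2^{q-\nu-2}$. Summing over $\nu$
gives $2^{q-3}+2^{q-5}+\cdots=\floor{2^{q-1}/3}$ values (the sum has
the non-negative exponents only). This is a third, rounded down, of
the range $2^{q-1}<p\leq 2^q$.

\subsection{An In-place Algorithm with Almost Optimal Round Volume}

The algorithms of Theorem~\ref{thm:upper} have
$\Lambda\leq 2^{R(p)}-1<3p$, and messages of the same round may differ
in length. Some imbalance is unavoidable: the next observation rules
out $\Lambda=p-1$ in $R(p)$ rounds for odd $p\geq 5$ with
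$\frac9{16}2^q<p\leq\frac34 2^q$.

\begin{proposition}
  For odd $p\geq 5$, an in-place allgather or reduce-scatter with $R$
  rounds and $\Lambda=p-1$ satisfies $p\leq\frac9{16}2^R$.
\end{proposition}

\begin{proof}
  Consider allgather and discard empty rounds; at least three rounds
  remain. Since $\Lambda=p-1$, in each round all processors receive
  equally many blocks, all of them new. If the messages of round two
  had two blocks, every processor would have received from an adjacent
  rank in round one. That round would map even ranks bijectively to
  odd ranks, which is impossible. So a processor holds three blocks
  after two rounds, and at most $3\cdot2^{R-3}$ before the last round.

  In the last round, each processor receives an interval of some
  common length $s$, disjoint from the interval received by its
  sender. Suppose $s>p/3$. Of two such disjoint intervals, one lies in
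  $[0,p-s)$ and the other in $[s,p)$, and no interval of length $s$
  lies in both. The sender permutation then exchanges two classes of
  processors, so $p$ is even. Hence $s\leq p/3$, and
  $2p/3\leq 3\cdot 2^{R-3}$.
\end{proof}

We now give a reduce-scatter algorithm with $\Lambda$ close to $p-1$.
The obstacle is that no processor can sit out a round with long
messages, while an odd number of processors cannot be paired. We let
the live intervals shrink by slightly less than one half per round.
The resulting overlap allows an unpaired processor to be threaded
through a chain of ordinary pairs.

Choose an integer $j\geq 1$ with $p\geq 28(j+1)2^j$, and put
\[
\mu=\floor{p/(7\cdot2^j)}\geq 4j+4,\qquad M=\mu 2^j,\qquad
e=p-7M<7\cdot 2^j\leq M\quad .
\]
We scale the vector to the real interval $[0,7)$. Here $[x,y)$ stands
for the blocks $z$ with $x\leq 7z/p<y$, of which there are at most
$\ceil{(y-x)p/7}$. The algorithm has three phases.

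\paragraph{Phase 1: Five windows.}
Split the processors into $M-e$ groups of seven and $e$ groups of
eight. Each processor is assigned a window $[a,a+3)$ as in the table
below, and sends away the four unit segments $[c,c+1)$ outside its
window. In a group of seven, segments $c=0,\ldots,6$ are then sent
$5,4,3,4,3,4,5$ times. In a group of eight, they are sent
$6,5,3,4,3,5,6$ times. The table distributes these messages so that
each processor receives four, all inside its window.
\begin{center}
  \begin{tabular}{l|cccccccc}
    Group of seven: $a$ & 0&0&1&2&3&4&4\\
    Received segments & 0000&0111&1222&3333&4445&5556&6666\\
    \hline
    Group of eight: $a$ & 0&0&1&2&2&3&4&4\\
    Received segments & 0000&0011&1112&2233&3344&4555&5566&6666
  \end{tabular}
\end{center}
Senders and receivers form a $4$-regular bipartite multigraph. By
K\H{o}nig's theorem it is the union of four perfect matchings, so four
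rounds suffice.

In each group of eight, call one of the processors with $a=2$
\emph{surplus}. All other processors are \emph{regular}. The windows
$a=0,\ldots,4$ have $2M,M,M,M,2M$ regular processors.

\paragraph{Phase 2: Slightly less than halving.}
Define
\[
n_i=\frac{2i+3}{2^i},\qquad s_i=\frac{2i-1}{2^i},\qquad
\text{so that } n_0=3 \text{ and } n_{i-1}=n_i+s_i\quad .
\]
Before round $i=1,\ldots,j$ of this phase, each processor has a live
interval $[x,x+n_{i-1})$, and we call $x$ its \emph{start}. It takes
one of two roles:
\[
\begin{array}{lll}
  \KL_x: & \text{keep } [x,x+n_i), & \text{send } [x+n_i,x+n_i+s_i),\\
  \KR_x: & \text{keep } [x+s_i,x+s_i+n_i), & \text{send } [x,x+s_i).
\end{array}
\]
Algorithm~\ref{alg:chain} assigns the roles and the receivers.

\begin{algorithm}
  \caption{Round $i$ of Phase 2. An arrow points from a sender to its
    receiver.}
  \label{alg:chain}
  \begin{algorithmic}
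    \State $d\gets 2^{-(i-1)}$
    \For{each start $x$}
    \State Split the regular processors with start $x$ into pairs $(\KL_x,\KR_x)$
    \State Pair the surplus processors with start $x$ likewise, leaving at most one
    \EndFor
    \For{each unpaired processor, with start $x$}
    \State Give it the role $\KL_x$
    \State Take one unused regular pair at each of the starts $x+d,x+2d,\ldots,x+id$
    \State Send along
    $\KL_x\to\KL_{x+id}\to\KR_{x+id}\to\KL_{x+(i-1)d}\to\cdots\to\KL_{x+d}\to\KR_{x+d}\to\KL_x$
    \EndFor
    \State In every other pair, send along $\KL_x\to\KR_x\to\KL_x$
  \end{algorithmic}
\end{algorithm}

\begin{lemma}
  \label{lem:chain}
  Algorithm~\ref{alg:chain} can be carried out for $i=1,\ldots,j$, and
  every message lies within the interval that its receiver keeps.
  After round $j$, all starts are multiples of $2^{-j}$, and each
  start that occurs is shared by between $\mu$ and $2\mu$ processors.
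\end{lemma}

\begin{proof}
  Messages $\KL_y\to\KR_y$ and $\KR_y\to\KL_y$ fit because
  $s_i\leq n_i$. A message $\KR_y\to\KL_{y-d}$ fits because
  $s_i+d\leq n_i$. A message $\KL_x\to\KL_{x+id}$ fits because
  $id=2i/2^i$ lies between $s_i$ and $n_i$. It remains to show that
  the required pairs exist, which we do by induction on the rounds.

  After $t$ rounds, a start has the form $a+\sum_{k\in I}s_k$ with
  $I\subseteq\{1,\ldots,t\}$. Since each $2^ks_k$ is odd, the $2^t$
  sums are distinct modulo $1$: consider the largest index in which
  two sets differ. They thus represent each multiple of $2^{-t}$
  modulo $1$ exactly once, and a start determines $a$ and $I$. The
  sums lie in $[0,3-n_t]$. Consequently, every multiple of $2^{-t}$ in
  $[2,5)$ has this form with $a\in\{0,\ldots,4\}$.

  A regular pair has one $\KL$ and one $\KR$, whether or not it is
  used in a chain. Each $(a,I)$ therefore has exactly $M/2^t$ regular
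  processors if $a\in\{1,2,3\}$, and twice as many if $a\in\{0,4\}$.
  For $t<j$, these numbers are even and give at least $\mu$ pairs.

  An unpaired processor in round $i$ is surplus, so its start
  satisfies $2\leq x\leq 5-n_{i-1}$. The starts $x+d,\ldots,x+id$ are
  then multiples of $d$ in $[2,5)$. Each such start is asked for a
  pair by at most $i\leq\mu$ unpaired processors, so there are enough
  pairs.

  Finally, surplus processors have $a=2$, and after round $j$ at most
  $\ceil{e/2^j}\leq\mu$ of them share a start. This gives the last
  claim.
\end{proof}

\paragraph{Phase 3: Short messages.}
The live intervals are now short enough that processors may idle. Cut
$[0,7)$ into \emph{slices} of length $2^{-j}$, each with at most
$\mu+1$ blocks. The processors with a common start form a
\emph{class}, whose live interval consists of $2j+3$ slices. Let $K$
be the least power of two with $K\geq 2j+3$, so that
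$8\leq K\leq 4j+4\leq\mu$. Let $H$ be the power of two with
$HK\leq\mu<2HK$.
\begin{enumerate}
\item In two rounds, reduce each class from fewer than $4HK$ members
  to exactly $HK$. A member leaves by sending its whole interval to a
  member that stays in that round.
\item Split each class into $H$ sets of $K$ processors. Each set runs
  $\log_2K$ rounds of recursive halving on its slices, padded to $K$
  with empty ones. Now each processor has at most one live slice, and
  each slice has $H$ holders from each class that contained it.
\item A slice was in at least one and at most $2j+3\leq K$ classes.
  Reduce the number of its holders to $H$ by $\log_2K$ rounds of
  pairwise merging.
\item The $H$ holders of each slice run $\log_2H$ rounds of recursive
  halving on it, padded with empty blocks to $2HK$ blocks. Each ends
  with an interval of at most $2K$ final result blocks.
\item In one round, send each such interval to the owner of its first
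  block, unless it is there already. Scatter it among its owners by a
  binomial tree in $\log_2(2K)$ rounds. The intervals are disjoint, so
  the trees are disjoint too.
\end{enumerate}

\begin{theorem}
  \label{thm:volume}
  For integers $j\geq 1$ and $p\geq 28(j+1)2^j$, the three phases form
  an in-place reduce-scatter algorithm for commutative operators with
  at most $\log_2p+2\log_2(j+1)+10$ rounds and round volume
  \[
  \Lambda\leq\Bigl(1+\frac{4(j+1)}{2^j}\Bigr)p\quad .
  \]
\end{theorem}

\begin{proof}
  By construction and Lemma~\ref{lem:chain}, every message is a live
  interval, and each result block ends at its owner. The number of
  rounds is at most
  \[
  4+j+2+2\log_2K+\log_2H+1+\log_2(2K)=\log_2(2^jHK)+2\log_2K+8\quad .
  \]
  The first bound follows from $2^jHK\leq p/7$ and $K\leq 4(j+1)$.

  In each round of Phases 1 and 2, all messages have the same scaled
  length, and these lengths sum to $7-n_j<7$. With rounding, the two
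  phases contribute at most $p+j+4$ to $\Lambda$. The five steps of
  Phase 3 contribute at most $2K(\mu+1)$, $K(\mu+1)$,
  $(\mu+1)\log_2K$, $2\mu$ and $4K$. Since $K,\mu\geq 8$ and
  $j+4\leq K$, we obtain $\Lambda\leq p+6K\mu$. Now use
  $K\leq 4(j+1)$ and $\mu\leq p/(7\cdot2^j)$.
\end{proof}

For the largest admissible $j$ we have $j\leq\log_2p$ and
$p/2^j=O(\log p)$, so $\Lambda=p+O(\log^2p)$. The finitely many $p$
with no admissible $j$ can use a ring. Lemma~\ref{lem:reverse} gives
an allgather with the same rounds and round volume, and the two
together give an allreduce.

\begin{corollary}
  \label{cor:time}
  In the linear-affine cost model, with a commutative operator and
  vectors of $m$ elements in $p$ equal blocks, reduce-scatter can be
  done in place in time at most
  \[
  \alpha\bigl(\log_2p+2\log_2\log_2p+O(1)\bigr)
  +(\beta+\gamma)\Bigl(1+O\Bigl(\frac{\log^2p}{p}\Bigr)\Bigr)m
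  \]
  for every $p\geq 2$. The same bound holds for allgather without
  $\gamma$, and for allreduce with $\alpha$ and $\beta$ doubled.
\end{corollary}

\section{Implementation in MPI and the Need for Copying}

In all our algorithms, the two intervals that a processor sends and
receives in a round are disjoint. A round is therefore one call of
\textsf{MPI\_Sendrecv}, with messages described by an offset and a
count. As usual, reduce-scatter needs a buffer for the incoming
operand.

We now allow copying and ask how much of it a $q$-round algorithm
needs. Each processor has its vector of $p$ cells and any number of
separate scratch buffers. The input starts in the vector, with block
$x$ in cell $x$, and the allgather result must end there in the same
layout. An algorithm has \emph{contiguous messages} if each message is
sent from consecutive cells of one buffer and received into
consecutive cells of one buffer, and the two ranges used by a
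processor in a round are disjoint. The blocks in a message may be in
any order. Between rounds, a processor may copy blocks from cell to
cell. We count only the number of distinct blocks that it ever copies.

The circulant graph algorithms copy at most $\ceil{p/2}$ blocks in
this model~\cite{THVF23,Traff24}. Each of their messages lies within
the first $\ceil{p/2}$ or within the last $\floor{p/2}$ blocks of the
rotated vector. At most one of these two parts wraps, and only that
part has to be kept in a scratch buffer.

\begin{theorem}
  \label{thm:copy}
  Let $p\geq 3$ be odd, $q=\ceil{\log_2p}$ and $D=2^q-p$. In every
  non-redundant, $q$-round algorithm with contiguous messages, some
  processor copies at least $(p-3D)/2$ blocks in the case of
  allgather, and at least $(p-3D)/4$ blocks in the case of
  reduce-scatter.
\end{theorem}

\begin{proof}
  Let $C_v$ be the set of blocks copied by $v$, and put
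  $g=p-2^{q-1}=(p-D)/2$.

  For allgather, consider the last round. Every processor receives at
  least $g$ blocks, and hence every processor also sends at least $g$
  blocks. A block $x\notin C_v$ has only one instance at $v$, so it is
  in cell $x$ of the vector from its arrival until the end. If $v$
  sends or receives in a scratch buffer in this round, then
  $|C_v|\geq g$, and we are done.

  Otherwise, each processor uses two disjoint intervals of its vector,
  which we call windows. Let $v$ send or receive the set $X$ of blocks
  in the window $I$, so that $|X|=|I|$. We claim that the symmetric
  difference satisfies
  \begin{equation}
    \label{eq:window}
    X\sd I\subseteq C_v\quad .
  \end{equation}
  Let $x\notin C_v$. If $x\in X$, then $x\in I$, since the block is
  only ever in cell $x$. If cell $x$ is in the receive window, it is
  overwritten in this round, so block $x$ arrives now. If cell $x$ is
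  in the send window, it is not in the receive window, so block $x$ is
  already there and is sent. This proves~\eqref{eq:window}.

  Call the two windows of a processor left and right according to
  their order. There are $p$ left windows, an odd number, and each
  message has two windows. So some message $X$ has a left window $I$
  at one of its ends $u$ and a right window $I'$ at its other end $v$.
  All windows have length at least $g$, so $I\subseteq[0,p-g)$ and
  $I'\subseteq[g,p)$. Thus $|I\cap I'|\leq p-2g=D$, and
  \[
  |C_u|+|C_v|\geq|X\sd I|+|X\sd I'|\geq|I\sd I'|\geq 2(g-D)=p-3D\quad .
  \]

  For reduce-scatter, consider the first round. In the remaining
  rounds, a processor can reach at most $2^{q-1}-1$ others. Each $v$
  therefore sends a set $X_v$ of at least $g$ blocks in the first
  round. If $u$ sends to $v$, then $X_u\cap X_v=\emptyset$, since
  otherwise $v$ would have to send a block twice.

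  Again we are done if a message is sent from a scratch buffer.
  Otherwise, let $I_v$ be the send window of $v$. An input block that
  is not copied is still in its cell, so $X_v\sd I_v\subseteq C_v$ and
  $|I_v\setminus X_v|\leq|C_v|/2$. The round is a permutation of an
  odd number of processors and has an odd cycle. Hence some $u$ sends
  to some $v$ such that the midpoints of $I_u$ and $I_v$ are both at
  most $p/2$ or both larger. The midpoints then differ by at most
  $(p-g)/2$, and
  \[
  \frac{p-3D}{4}=g-\frac{p-g}{2}\leq|I_u\cap I_v|
  \leq|I_u\setminus X_u|+|I_v\setminus X_v|
  \leq\frac{|C_u|+|C_v|}{2}\quad .\qedhere
  \]
\end{proof}

Since $p-3D=4(p-\frac34 2^q)$, the bounds are positive exactly for the
odd $p$ for which Theorem~\ref{thm:upper} gives no $q$-round algorithm
without copying. At the other end of the range, for $p=2^q-1$, the
allgather bound is $(p-3)/2$, and the circulant graph algorithm copies
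at most $(p+1)/2$ blocks.

\section{Summary}

We determined the exact number of rounds of in-place allgather and
commutative reduce-scatter for every number of fully connected,
one-ported processors. Between consecutive powers of two, about two
thirds of the values of $p$ admit $\ceil{\log_2p}$ rounds, and the
others need one more. For allgather with odd $p$ just below a power of
two, the copying done by the circulant graph algorithm is essentially
forced by its optimal rounds, optimal volume and contiguous messages.
With $O(\log\log p)$ additional rounds, copying can be avoided at an
asymptotically optimal bandwidth term.

Theorem~\ref{thm:volume} is an asymptotic result whose constants we
have not tuned, and we have made no measurements. We do not know
whether its $\log\log p$ term is necessary, nor how many rounds an
in-place algorithm needs in general for round volume exactly $p-1$.

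\end{document}
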